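\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\half}{\tfrac12}

\title{A short proof of convergence\\ for least-action filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Rogers' theorem that the most likely
hidden path in the Euler scheme for a partially observed diffusion
converges to the path of least action. One differentiation shows that the
optimal discrete paths, for all step sizes and all starting points, are
samples of $C^1$ paths whose velocities lie in a single compact set. The
theorem then reduces to the uniform convergence of Riemann sums. The proof
uses no weak convergence, no semicontinuity theorem for the action, and no
differential equation. It also shows that a least-action path exists, that
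the velocities converge uniformly, and how fast the minimum values
converge. We add brief proofs of the first- and second-order descriptions
of the least-action path.
\end{abstract}

\section{Introduction.}\label{intro}
Suppose that a diffusion $Z=[X;Y]$ runs over the interval $[0,T]$, that
only $Y$ can be seen, and that we wish to recover
$X$.\footnote{As in \cite{R}, $[x;y]$ is the column vector with upper
block $x$ and lower block $y$.} Rogers \cite{R} proposes to estimate $X$ by
the path which minimizes an action integral. The justification is
Theorem~1 of \cite{R}: as the step of the Euler scheme shrinks, the minimum
of the negative log-likelihood tends to the minimum of the action, and the
minimizing paths converge uniformly if the least-action path is unique.
Our purpose is to prove this theorem more simply.

Along a smooth path, the discrete functional is a Riemann sum for the
action. The difficulty is that a bound on the action controls only the
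$L^2$ norm of the velocity. A proof built on that bound has to compare the
two functionals on rough paths, show that the action cannot jump up in the
limit, and then show that the limit is smooth after all.

These three tasks disappear if we look only at paths which are optimal for
their starting point. Since the final position is free, we may vary a
single velocity, which simply translates the rest of the path. The
resulting identity shows that the optimal velocities are bounded and
equicontinuous, so the whole argument can stay inside $C^1$. We state the
theorem in Section \ref{S1} and prove it in Section \ref{S2}, using only
calculus and the Arzel\`a--Ascoli theorem. Sections \ref{S3} and \ref{S4}
treat the other two theorems of \cite{R}, and are not needed for the main
proof. Section \ref{S5} compares that proof with its predecessors, and
Section \ref{conc} sums up.

There is a considerable literature on neighbouring problems. Variational
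convergence of discretized actions is studied in \cite{MO}, \cite{MM} for
mechanical systems, in \cite{DTA} for path estimation with a constant
diffusion matrix, and in \cite{HJS}, \cite{LLDG} for transition paths with
fixed ends. The closest works are those of Soga \cite{S} and Jin \cite{J}.
Soga revives Euler's polygon method, obtaining smooth minimizers of Tonelli
Lagrangians from the discrete Euler--Lagrange equation without lower
semicontinuity. Jin uses the discrete Euler--Lagrange equation to bound the
momenta and their increments for the Freidlin--Wentzell action; our
estimate \eqref{vel} is a free-endpoint version of Lemma~3.3 and
Proposition~3.4 of \cite{J}. Interpolated discrete velocities also appear
in \cite{CM}. We make no claim to these ideas. What is offered here is the
reduction of Rogers' theorem to one Riemann-sum estimate on one fixed set
of $C^1$ paths, with no separate analysis of the continuous problem.

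\section{The setting.}\label{S1}
The diffusion solves $dZ_t=\sigma(t,Z_t)\,dW_t+\mu(t,Z_t)\,dt$ in $\R^d$,
and its hidden part takes values in $\R^m$. The prior density of $X_0$ is
$e^{-\varphi}$; we allow any $\varphi:\R^m\to(-\infty,\infty]$ which is
finite somewhere. The observed path $y$ is fixed throughout, and for a
candidate hidden path $x$ we write $z=[x;y]$. Let $h=2^{-n}$ and $T=Nh$,
and put
\[
 L(t,z,v)=\half\bigl|\sigma(t,z)^{-1}\bigl(v-\mu(t,z)\bigr)\bigr|^2,
 \qquad
 v_j=[p_j;w_j]=\frac{z_{jh+h}-z_{jh}}{h}.
\]
The discrete and continuous actions of $x\in C^1[0,T]$ are
\[
 S_n(x)=h\sum_{j=0}^{N-1}L(jh,z_{jh},v_j),
 \qquad
 S(x)=\int_0^T L(t,z_t,\dot z_t)\,dt,
\]
and the functionals to be minimized are
\[
 J_n(x)=S_n(x)+\varphi(x_0),\qquad J(x)=S(x)+\varphi(x_0).
\]
In the notation of \cite{R}, $J_n=-\lambda_n(\cdot|y)$ and
$J=-\Lambda(\cdot|y)$. Notice that $J_n$ depends only on the values of $x$
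at the grid points $jh$.

When $y$ is $C^1$, we fix a concave non-decreasing function $\omega$ with
$\omega(0)=\omega(0+)=0$ such that\footnote{Take the infimum of all the
functions $\alpha+\beta\delta$, $\alpha,\beta\ge0$, which satisfy
\eqref{omega}. By uniform continuity of $\dot y$, every $\alpha>0$ occurs.}
\begin{equation}
 |t-s|+|\dot y_t-\dot y_s|\le\omega(|t-s|)\qquad(0\le s,t\le T).
 \label{omega}
\end{equation}
The letter $C$ stands for constants which depend only on $\sigma$, $\mu$,
$y$ and $T$.

\begin{theorem}\label{thm1}
Let $\sigma$, $\sigma^{-1}$ and $\mu$ be $C^1_b$, and let $y$ be $C^1$.
\begin{itemize}
\item[(i)] We have $\inf J_n\to\inf J$. If $\varphi$ is bounded below, then
$|\inf J_n-\inf J|\le C\omega(h)$.
\item[(ii)] Let $\varphi$ be lower semicontinuous, with
$\varphi(a)\to\infty$ as $|a|\to\infty$. Then $J$ has a minimizer. If it
has only one, $x^*$, and if $x^{(n)}$ minimizes $J_n$, then the polygon
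through the grid values of $x^{(n)}$ converges uniformly to $x^*$, and its
slope converges uniformly to $\dot x^*$.
\end{itemize}
\end{theorem}

\medskip\noindent
{\sc Remarks.} (i) This is Theorem 1 of \cite{R}, with three further
conclusions: the error bound, the existence of a minimizer, and the
convergence of the slopes. If $y$ is a cubic spline, as suggested in
\cite{R}, the error is $O(h)$.

\medskip\noindent
(ii) The regularity of $\varphi$ is left tacit in the statement in
\cite{R}, though $\varphi$ is differentiated later in that paper. For the
minimum values we need none. For the paths, the assertion is false if lower
semicontinuity is dropped: see Example 2.

\medskip\noindent
(iii) We follow \cite{R} in defining $J$ on $C^1$ paths. The version for
absolutely continuous paths is a quick consequence, given in the Appendix.

\section{Convergence of the discrete problem.}\label{S2}
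We shall use two properties of $L$. Write $L=\half|r|^2$, where
$r=\sigma^{-1}(v-\mu)$. Since $v-\mu=\sigma r$, each first derivative of
$r$ is bounded by $C(1+|r|)$. Hence the full gradient of $L$ satisfies
\begin{equation}
 |DL|\le C(1+L)\le C(1+|v|^2).
 \label{grad}
\end{equation}
Next, write $v=[p;w]$. The momentum $D_pL$ has the form
$q(t,z)p+b(t,z,w)$, where $q$ is the upper left $m\times m$ block of
$(\sigma\sigma^T)^{-1}$, and $b$ is affine in $w$ with $C^1_b$
coefficients. As $\sigma$ is bounded, $q$ is uniformly positive definite.
Thus
\begin{equation}
 p=F(t,z,w,D_pL),\qquad F(t,z,w,\pi)\equiv q^{-1}(\pi-b),
 \label{F}
\end{equation}
and $F$ is bounded and Lipschitz so long as $w$ and $\pi$ stay bounded.

\medskip\noindent
{\sc Proof of Theorem \ref{thm1}.} Let
\[
 \sK=\bigl\{x\in C^1[0,T]:\ |\dot x_t|\le M,\ \
 |\dot x_t-\dot x_s|\le M\omega(|t-s|)\ \text{ for all } s,t\bigr\}.
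\]

\smallskip\noindent
{\em Step 1. There is an $M$ such that, for every $n$ and every starting
point $a$, the minimum of $S_n$ subject to $x_0=a$ is attained, and each
minimizer agrees on the grid with a member of $\sK$.}

Regard $S_n$ as a function of $p_0,\dots,p_{N-1}$, with
$x_{kh}=a+h\sum_{j<k}p_j$. It is $C^1$ and tends to infinity at infinity,
so it has a minimum. Comparison with the constant path shows that the
minimum is at most $C$. At a minimizer the derivative with respect to $p_j$
vanishes, which says that
\begin{equation}
 \boxed{\ \pi_j\equiv D_pL(jh,z_{jh},v_j)
   =-h\sum_{j<k<N}D_xL(kh,z_{kh},v_k).\ }
 \label{key}
\end{equation}
By \eqref{grad}, $|\pi_j|\le C(T+S_n)\le C$. The $w_j$ are averages of
$\dot y$ over the grid intervals, so they are bounded, and by \eqref{F} so
are the $p_j$. Each $D_xL$ in \eqref{key} is therefore bounded, and we have
\[
 |\pi_j-\pi_k|+|z_{jh}-z_{kh}|\le C|j-k|h,
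 \qquad |w_j-w_k|\le\omega(|j-k|h).
\]
Using \eqref{F} once more,
\begin{equation}
 |p_j|\le C,\qquad |p_j-p_k|\le C\omega(|j-k|h).
 \label{vel}
\end{equation}

Now join the grid values by cubics. With $p_N=p_{N-1}$, set
\[
 \dot x_{(j+u)h}=p_j+(3u^2-2u)(p_{j+1}-p_j)\qquad(0\le u\le1).
\]
This velocity is continuous and bounded by $C$. Its mean over the $j$th
interval is $p_j$, so the grid values are unchanged. It has Lipschitz
constant $C\omega(h)/h$, so concavity of $\omega$ gives
$|\dot x_t-\dot x_s|\le C\omega(|t-s|)$ when $|t-s|\le h$. For a longer
interval, cut at its first and last grid points and use \eqref{vel} on the
middle piece. Thus $x\in\sK$, with $M$ independent of $n$ and $a$.

\medskip\noindent
{\em Step 2. $S_n\to S$ pointwise on $C^1[0,T]$, and
$|S_n-S|\le C\omega(h)$ on $\sK$.}

Suppose that $|\dot z|\le R$, and that $\dot z$ oscillates by at most
$\varepsilon$ on each grid interval. On the $j$th interval, the points
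$(t,z_t,\dot z_t)$ and $(jh,z_{jh},v_j)$ are within $h+Rh+\varepsilon$ of
each other. By \eqref{grad}, $L$ is Lipschitz on $\{|v|\le R\}$, and both
claims follow on integrating.

\medskip\noindent
{\em Step 3. Conclusion.}

By Step 1, $\inf J_n=\inf_{\sK}J_n$. By Step 2, this lies between
$\inf_{\sK}J-C\omega(h)$ and $\inf_{\sK}J+C\omega(h)$. So for every $C^1$
path $x$,
\[
 \inf_{\sK}J=\lim_n\bigl(\inf J_n\bigr)\le\lim_nJ_n(x)=J(x).
\]
Hence $\inf_{\sK}J=\inf J$, which proves (i).

For (ii), take any sequence in $\sK$ along which $J\to\inf J$. Its starting
points are bounded, because $S\ge0$ and $\varphi$ tends to infinity. By the
Arzel\`a--Ascoli theorem applied to the velocities, each subsequence has a
further subsequence which converges in $C^1$. The limit minimizes $J$,
since $S$ is continuous on $C^1$ and $\varphi$ is lower semicontinuous.
Thus a minimizer exists, and if it is unique the whole sequence converges
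to it in $C^1$. By Step 1 we may take $x^{(n)}\in\sK$, and then
$J(x^{(n)})\le\inf J_n+C\omega(h)\to\inf J$. So $x^{(n)}\to x^*$ in $C^1$,
and the inscribed polygons and their slopes converge uniformly too.
\hfill$\square$

\section{The equation of the least-action path.}\label{S3}
Write $\psi(t,x,p)=L(t,[x;y_t],[p;\dot y_t])$ and $p_t=\dot x_t$. The
continuous counterpart of \eqref{key} is the Euler--Lagrange equation in
the integrated form of du Bois-Reymond. It contains Theorem~2 of \cite{R},
and we recall the classical argument.

\begin{theorem}\label{thm2}
Let $\sigma$, $\mu$ and $y$ be as in Theorem \ref{thm1}. If $x$ minimizes
$S$ among $C^1$ paths with the same starting point, then
\begin{equation}
 D_p\psi(t,x_t,p_t)=-\int_t^TD_x\psi(s,x_s,p_s)\,ds\qquad(0\le t\le T).
 \label{EL}
\end{equation}
Thus $\frac{d}{dt}D_p\psi=D_x\psi$, and $D_p\psi=0$ at time $T$. If $x$
minimizes $J$ and $\varphi$ is differentiable, then also
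$D_p\psi(0,x_0,p_0)=D\varphi(x_0)$. If $y$ is $C^2$ then so is $x$, and
$\frac{d}{dt}D_p\psi$ may be expanded by the chain rule.
\end{theorem}

\medskip\noindent
{\sc Proof.} Let $e_t$ be the left side of \eqref{EL} minus the right side.
The derivative of $S$ in a direction $\xi\in C^1$ is
\[
 \int_0^T(\xi\cdot D_x\psi+\dot\xi\cdot D_p\psi)\,dt
 =\xi_0\cdot\int_0^TD_x\psi\,dt+\int_0^T\dot\xi_t\cdot e_t\,dt.
\]
Choosing $\xi_0=0$ and $\dot\xi=e$ gives $e=0$. If $x$ minimizes $J$,
choosing $\xi$ constant gives the condition at time $0$. The last assertion
follows from \eqref{EL} and \eqref{F}, since $F$ is $C^1$.
\hfill$\square$

\medskip\noindent
Two examples, both with $x$ and $y$ scalar, show what can and cannot be
expected in Theorem \ref{thm1}.

\medskip\noindent
{\bf Example 1.} Take $\mu=0$ and
$\sigma=\bigl(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr)$. Then
$\psi=\half(p-\dot y_t)^2+\half\dot y_t^2$, so $\dot x^*=\dot y$. The
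least-action path is exactly as smooth as the observation, and need not be
$C^2$.

\medskip\noindent
{\bf Example 2.} Here $\varphi$ is not lower semicontinuous, and the paths
fail to converge to $x^*$. Take $T=1$, $\sigma=I$, $y\equiv0$ and
$\mu=[0;(8+2t\chi(x))^{1/2}]$, where $\chi$ is smooth, $|\chi|\le3$,
$|\chi'|\le1$, and $\chi(x)=x$ on $[-2,2]$. Then
$\psi=\half p^2+4+t\chi(x)$. Let $V_n(a)$ and $V(a)$ be the least values of
$S_n$ and $S$ subject to $x_0=a$. Theorem \ref{thm1}, applied with a
$\varphi$ which is finite only at $a$, shows that $V(a)$ is attained and
that $|V_n-V|\le Ch$.

By \eqref{key} and \eqref{EL}, optimal paths have speed at most $1$. Those
starting in $[-1,1]$ therefore stay where $\chi'=1$, and the same equations
then determine their velocities, independently of $a$. Hence
\[
 V_n(a)=V_n(0)+\half(1-h)a,\qquad V(a)=V(0)+\half a\qquad(|a|\le1).
\]
Let $f(a)=a^2$, except that $f(0)=1$ and $f(-1)=0$, and take $\varphi=f-V$
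up to a normalizing constant. As $V$ is bounded, $\varphi$ tends to
infinity. The minimizer of $J$ is unique, and starts at $-1$. But for large
$n$ the minimizer of $J_n$ starts where $f(a)-\half ha$ is least, which is
at $a=h/4$.

\section{The second variation.}\label{S4}
Theorem 3 of \cite{R} describes $J$ near its minimum by means of a Riccati
equation. The solution is obtained there by differentiating the value
function of an auxiliary control problem. We can do without that problem by
bounding the solution on both sides, a device familiar in linear-quadratic
control since Kalman \cite{K}. The completion of the square is Legendre's,
and is used in \cite{R} as well.

\begin{theorem}\label{thm3}
Let $\sigma$, $\mu$ and $y$ be as in Theorem \ref{thm1}, with $\sigma$,
$\mu$ and $\varphi$ of class $C^2$. Let $x^*$ be a local minimizer of $J$
in $C^1$, and along $x^*$ put $A^{ij}=D_{x_i}D_{x_j}\psi$,
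$B^{ij}=D_{x_i}D_{p_j}\psi$, $q^{ij}=D_{p_i}D_{p_j}\psi$. Then
\begin{equation}
 A+\dot\theta=(B+\theta)\,q^{-1}(B^T+\theta),\qquad\theta_T=0
 \label{ric}
\end{equation}
has a unique solution on $[0,T]$. With $K=q^{-1}(B^T+\theta)$ and
$\|\xi\|^2=\int_0^T(|\xi|^2+|\dot\xi|^2)\,dt$, we have as $\|\xi\|\to0$
\begin{align*}
 J(x^*+\xi)-J(x^*)
 &=\half\,\xi_0\cdot\bigl(D^2\varphi(x_0^*)+\theta_0\bigr)\xi_0\\
 &\quad+\half\int_0^T(\dot\xi+K\xi)\cdot q(\dot\xi+K\xi)\,dt+o(\|\xi\|^2).
\end{align*}
\end{theorem}

\medskip\noindent
{\sc Proof.} Since $\psi$ is a quadratic polynomial in $p$, and
$\sup|\xi|\le C\|\xi\|$, Taylor's formula gives
$J(x^*+\xi)-J(x^*)=\half Q(\xi)+o(\|\xi\|^2)$, where
\[
 Q(\xi)=\xi_0\cdot D^2\varphi(x_0^*)\xi_0+\int_0^Tg\,ds,\qquad
 g=\xi\cdot A\xi+2\,\xi\cdot B\dot\xi+\dot\xi\cdot q\dot\xi.
\]
By minimality $Q\ge0$ on $C^1$ paths, and so, by rounding corners, on
piecewise $C^1$ paths.

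Equation \eqref{ric} is locally Lipschitz in $\theta$, so it has a unique
maximal solution backwards from $T$. This is symmetric, because its
transpose is also a solution. Where it exists,
$g+\frac{d}{ds}(\xi\cdot\theta\xi)=(\dot\xi+K\xi)\cdot q(\dot\xi+K\xi)$, and
hence
\begin{equation}
 \int_t^Tg\,ds=\xi_t\cdot\theta_t\xi_t
   +\int_t^T(\dot\xi+K\xi)\cdot q(\dot\xi+K\xi)\,ds.
 \label{square}
\end{equation}
Let $\xi$ be an arbitrary constant on $[0,t]$, and let it solve
$\dot\xi=-K\xi$ on $[t,T]$. Then $Q(\xi)\ge0$ is the first of the matrix
inequalities
\[
 -D^2\varphi(x_0^*)-\int_0^tA_s\,ds\ \le\ \theta_t\ \le\ \int_t^TA_s\,ds.
\]
The second comes from integrating $A+\dot\theta\ge0$. So $\theta$ stays
bounded, and therefore exists on all of $[0,T]$. Putting $t=0$ in
\eqref{square} gives the expansion.
\hfill$\square$

\section{Relationship to earlier proofs.}\label{S5}
A complete proof of Theorem \ref{thm1} along the lines of \cite{R} needs,
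besides the Arzel\`a--Ascoli theorem, four things:
\begin{itemize}
\item[(a)] convergence of Riemann sums along a smooth path;
\item[(b)] a H\"older estimate, and a second comparison of $S_n$ with $S$,
for polygons whose velocities are bounded only in $L^2$;
\item[(c)] lower semicontinuity of $S$ under uniform convergence;
\item[(d)] a way back to $C^1$: an approximation argument for the infimum,
and a regularity theorem for the limit path, so that uniqueness among $C^1$
paths can be applied.
\end{itemize}
The appendix of \cite{R} is occupied with (a) and (b). It asserts the
minimality of the limit, which is where (c) is needed, and does not discuss
(d). Our proof keeps (a), and replaces the other three by Step 1.

The fixed-endpoint results of \cite{HJS}, \cite{LLDG} and \cite{J} all rely
on weak compactness in $H^1$. In \cite{J} the discrete momentum bound
serves to sharpen the rate, and is used alongside the direct method
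(Proposition 2.4), a regularity theorem for continuous minimizers
(Proposition 3.1), two comparison estimates (Lemmas 4.1 and 4.2) and weak
lower semicontinuity (Proposition 4.5). Section \ref{S2} shows that in the
filtering problem the momentum bound and one comparison estimate are
enough.

Soga \cite{S} also avoids weak compactness. He converts the discrete
Euler--Lagrange equation into a difference scheme for Hamilton's equations,
and shows that its solutions converge to a $C^2$ trajectory. By Example 1,
that conclusion is not available under Rogers' hypotheses. Here no
Hamiltonian is introduced, and we never pass to the limit in \eqref{key}.

The economy has a price. Step 1 uses the differentiability of the
coefficients, and it applies only to paths which are exactly optimal for
their starting point. Neither restriction matters for Theorem \ref{thm1}.

\section{Conclusions.}\label{conc}
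All the discrete filtering problems, and the continuous one, can be solved
within the same set $\sK$ of $C^1$ paths, whatever the prior. On this set
the discrete action converges uniformly to the continuous action. Rogers'
theorem follows at once, together with an error bound and the convergence
of the velocities.

\appendix
\section{Appendix}
{\sc Absolutely continuous paths.} Suppose that $x$ is absolutely
continuous and $S(x)<\infty$. Then $\dot x\in L^2$, because $\sigma$ and
$\mu$ are bounded. Choose $C^1$ paths $x^k$ with $x^k_0=x_0$ and
$\dot x^k\to\dot x$ in $L^2$. They converge uniformly to $x$, so
$\sigma(t,z^k)^{-1}(\dot z^k-\mu(t,z^k))$ converges in $L^2$ to the
corresponding expression for $x$, and $J(x^k)\to J(x)$. Thus admitting
absolutely continuous paths does not change $\inf J$. In particular, every
$C^1$ minimizer remains a minimizer in the larger class. Under the
hypotheses of Theorem \ref{thm1}(ii) there is a $C^1$ minimizer, so if the
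minimizer in the larger class is unique, it is the unique $C^1$ minimizer.
Both parts of Theorem \ref{thm1} therefore hold in the larger class.
\hfill$\square$

\end{document}
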